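# Multinomial Logistic Bandits with Limited Memory: A $Kd^2$ Threshold and a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much memory multinomial logistic bandits (MLogB) need in order to avoid a dependence on the nonlinearity constant $\kappa$. With $K+1$ outcomes and $d$-dimensional actions, existing one-pass algorithms remove $\kappa$ from the leading regret term by storing a $Kd\times Kd$ Hessian. Sketches of this Hessian preserve the guarantee only when it is nearly low-rank. We show that the true requirement is about $Kd^2$, and we find the optimal regret on both sides of this threshold.

For two actions per round, $\tilde O(Kd^2)$ bits give the minimax regret $\tilde\Theta(\sqrt{KdT})$ with no spectral assumption. For every budget from $\tilde O(d^2+Kd)$ up to $Kd^{2-\delta}$ bits, and $\kappa$ any polynomial in $d$, the minimax regret is instead $\tilde\Theta((\kappa/K)^{1/4}\sqrt{KdT})$. The lower bound holds for all randomized algorithms, against action sets fixed in advance. The two matching algorithms need no projection, and both extend to arbitrary finite action sets.

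## 1 Introduction

In MLogB (Amani and Thrampoulidis, 2021), a learner picks $x_t$ from an action set $\mathcal A_t\subset\mathbb R^d$ and sees an outcome $y_t\in\{0,\dots,K\}$ with

$$\Pr[y_t=k\mid x_t]=[\sigma(W_*x_t)]_k,\qquad [\sigma(z)]_k=\frac{e^{z_k}}{\sum_{i=0}^Ke^{z_i}},\qquad z_0=0 .$$

The matrix $W_*\in\mathbb R^{K\times d}$ is unknown, and the reward vector $r\in[0,1]^{K+1}$ is known. With $f_*(x)=r^\top\sigma(W_*x)$, performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}f_*(x)-f_*(x_t)\Big).$$

The inverse $\kappa$ of the smallest curvature of $\sigma$ can be exponential in the size of the logits. Methods whose bonuses use a $d\times d$ Gram matrix pay a factor $\sqrt\kappa$. OFUL-MLogB (Zhang and Sugiyama, 2023) removes this factor in one pass, but stores $K^2d^2$ numbers. EOFD-MLogB (He et al., 2026) compresses them to $O(Kd(m+K))$ with a rank-$m$ sketch. Its regret carries a factor $\Delta_T$ that grows with the discarded spectrum.

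This leaves two questions. How much memory does independence of $\kappa$ require? What is the best regret with less?

We answer both. Put $\Gamma=\kappa/(K+1)$. Let $\mathrm{Reg}^*(M)$ be the minimax expected regret of learners with $M$ bits of memory, over instances with two actions per round that satisfy the assumptions of Section 3. There $S$ is a bound on $\|W_*\|_F$.

**Theorem 1 (Memory and Regret).** *Suppose that $\Gamma\ge C$, $d\ge C\ln^3\kappa$, $T\ge\kappa d^2$ and $16K\ln^2\kappa\le S^2\le Kd$.*

*(i) If $M\ge CKd^2\ln^3T$, then*
$$C^{-1}\sqrt{KdT}\le \mathrm{Reg}^*(M)\le C\sqrt{KdT}\,\ln T .$$

*(ii) If $C(d^2+Kd)\ln T\le M\le Kd^2/\rho$ for some $\rho\in[2,d]$, then*
$$C^{-1}\,\Gamma^{\frac14-\frac{C\ln\ln\kappa}{\ln\rho}}\sqrt{KdT}\le \mathrm{Reg}^*(M)\le C\,\Gamma^{\frac14}\sqrt{KdT\ln T}.$$
*If moreover $\kappa\le\rho^{O(1)}$, the lower bound is $\Omega(\Gamma^{1/4}\sqrt{KdT})$.*

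For example, let $K=d$ and let $\kappa$ and $T$ be polynomial in $d$. The Hessian has $d^4$ entries, but $\tilde O(d^3)$ bits suffice. A learner with $d^{2.99}$ bits does no better, up to logarithms, than one with $\tilde O(d^2)$.

The upper bounds come from two algorithms, RW-MLogB (root weighting) and PS-MLogB (pair sampling). The table lists leading terms up to logarithms. Its first two rows hide factors depending on $S$ and $\|r\|_2$, and its last two assume $S^2\le Kd$.

| Algorithm | Space | Two actions | Any finite action sets |
|---|---|---|---|
| OFUL-MLogB | $K^2d^2$ | $Kd\sqrt T$ | same |
| EOFD-MLogB | $Kd(m+K)$ | $\Delta_T(Kd\ln\Delta_T+m)\sqrt T$ | same |
| RW-MLogB | $d^2+Kd$ | $\Gamma^{1/4}\sqrt{KdT}$ | $\Gamma^{1/4}Kd\sqrt T$ |
| PS-MLogB | $Kd^2$ | $\sqrt{KdT}$ | $Kd\sqrt T$ |

**Notations.** We identify a matrix with its row-wise vectorization, and write $\|v\|_Z^2=v^\top Zv$ and $\bar d=(K+1)d$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. We assume $T\ge3$.

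## 2 Related Work

### 2.1 MLogB and the Constant $\kappa$

Zhang et al. (2016) applied the online Newton step (ONS) of Hazan et al. (2007) to logistic bandits, using a Gram matrix. For $K>1$, Amani and Thrampoulidis (2021) and Lee et al. (2024) give tractable algorithms with a factor $\sqrt\kappa$, and intractable ones without it. All of their algorithms store the history. Zhang and Sugiyama (2023) obtain a $\kappa$-free leading term from the full Hessian, and Boudart et al. (2025) sharpen that term for a fixed action set. We borrow the second-order bonus from this line of work, and the centered parametrization from Boudart et al.

Our action rules are known reductions from bandits to regression: inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and its log-determinant version (Foster et al., 2020).

### 2.2 Matrix Sketching and Memory Lower Bounds

Frequent directions has been used for linear bandits (Kuzborskij et al., 2019; Wen et al., 2024) and for MLogB (He et al., 2026). In these works the regret or the space depends on the spectrum. PS-MLogB instead uses online leverage-score sampling (Cohen et al., 2016), which Calandriello et al. (2017) combined with kernel ONS. The new step is to sample pieces of the Hessian that involve only two outcomes.

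Memory bounds quadratic in the dimension are known for parity learning (Raz, 2016), streaming linear prediction (Dagan et al., 2019; Sharan et al., 2019) and feasibility problems (Blanchard, 2024). Blanchard's nested time scales are the closest precedent for our hard instance. Our reuse of one large random object with many short seeds follows the idea of Nisan and Zuckerman (1996). These results do not address regret, curvature or the number of outcomes. Our threshold also differs in form: it is far below the square of the number of parameters.

## 3 Efficient Algorithms for MLogB

**Assumption 1.** Each $\mathcal A_t$ is a finite list of vectors in the unit ball, and may depend on past actions and outcomes. Also $\|W_*\|_F\le S$.

**Assumption 2.** For every offered $x$, the Jacobian of $\sigma$ in the coordinates $1,\dots,K$ satisfies $\nabla\sigma(W_*x)\succeq I_K/\kappa$.

The learner knows $S$, $\kappa$ and $T$. Testing Assumption 2 on the vectors $e_k$ and $\mathbf 1$ shows that all $K+1$ outcomes have probability at least $1/\kappa$, so $\Gamma\ge1$. The upper bounds use only this consequence.

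### 3.1 Computational Obstacles

For a predicted distribution $q$, one round adds to the Hessian the matrix

$$(\operatorname{diag}q-qq^\top)\otimes xx^\top=\tfrac12\,\mathbb E_{i,j\sim q}\big[(e_i-e_j)(e_i-e_j)^\top\otimes xx^\top\big].\tag{1}$$

**Dense directions.** An eigenvector of the accumulated Hessian takes $Kd$ numbers to store. A term inside the expectation in (1) takes only $d$ numbers and two indices. Sampling such terms makes a full-rank sketch affordable.

**Unequal curvature.** If one Gram matrix serves all outcomes, it must be scaled by the worst curvature $1/\kappa$. We reweight coordinate $k$ of the gradient by about $(Kq_k)^{-1/2}$. This keeps the variance of order one and raises the worst curvature to about $(K\kappa)^{-1/2}$. For $K=1$ the weighting resembles that of the exponential loss in boosting (Friedman et al., 2000).

### 3.2 RW-MLogB and PS-MLogB

Let $\Theta_*\in\mathbb R^{(K+1)\times d}$ be obtained from $W_*$ by adding a zero row and subtracting the mean row from every row. Then $\|\Theta_*\|_F\le S$, and the outcome law is $p(x)=\operatorname{softmax}(\Theta_*x)$.

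Both algorithms start from $\Theta_1=0$, predict $q_t(x)=\operatorname{softmax}(\Theta_tx)$, and update

$$\Theta_{t+1}=\Theta_t-Z_{t+1}^{-1}(g_t\otimes x_t).\tag{2}$$

They differ in the choice of $g_t$ and $Z_t$. Below, $q=q_t(x_t)$.

**Algorithm 1 (RW-MLogB).** Let $\gamma=(\kappa(K+1))^{-1/2}$, $\lambda=72\sqrt\Gamma$, $V_1=\lambda I_d$ and $Z_t=I_{K+1}\otimes V_t$. After observing $y_t$:

1. Set $\tilde q_k=\max\{q_k,1/\kappa\}$, $\ \omega_k=((K+1)\tilde q_k)^{-1/2}$ and $u_k=\ln(\tilde q_k/q_k)$.
2. Set $a_k=\omega_k(\tilde q_k-\mathbb I\{y_t=k\})-\gamma u_k$ and $g_t=a-(\mathbf 1^\top a)q+3(q-e_{y_t})$.
3. Set $V_{t+1}=V_t+\gamma x_tx_t^\top$ and apply (2).

**Algorithm 2 (PS-MLogB).** Let $\eta=1/(2+\ln\kappa)$, $\lambda=\lceil8\ln T\rceil$ and $Z_1=\lambda I_{\bar d}$. After observing $y_t$:

1. Draw $i,j\sim q$ independently and set $v_t=\sqrt{\eta/2}\,(e_i-e_j)\otimes x_t$.
2. Set $\ell_t=\|v_t\|^2_{Z_t^{-1}}$ and $\psi_t=\lfloor T\lambda\ell_t\rfloor/T\in[0,1]$. Draw $\chi_t\sim\mathrm{Bernoulli}(\psi_t)$.
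3. If $\chi_t=1$, store $(i,j,x_t,\psi_t)$ and set $Z_{t+1}=Z_t+v_tv_t^\top/\psi_t$. Otherwise set $Z_{t+1}=Z_t$.
4. Apply (2) with $g_t=q-e_{y_t}$.

In Algorithm 2, $Z_t$ is represented only by the stored tuples.

**Action selection.** Let $\hat f_t(x)=r^\top q_t(x)$ and $\operatorname{wid}_t(x)=\max_{i,j}\|(e_i-e_j)\otimes x\|^2_{Z_t^{-1}}$. We draw $x_t$ from a distribution $\pi$ on $\mathcal A_t$ that maximizes the concave function

$$\mathbb E_\pi U+\mu^{-1}\ln\det\mathbb E_\pi[\phi\phi^\top],\tag{3}$$

where $\mu>0$ and the determinant is taken on the span of the features $\phi(x)$. There are two choices of scores and features.

- *Rule A, for few actions:* $U=\hat f_t$ and $\phi(x)=e_x\in\mathbb R^{\mathcal A_t}$.
- *Rule B, for many actions:* $U=\hat f_t+\beta\operatorname{wid}_t$ and $\phi(x)=\big((\operatorname{diag}q-qq^\top)r\big)\otimes x$, with $q=q_t(x)$ and $\beta$ from Theorem 2.

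**Computational Complexity.** RW-MLogB stores $O(d^2+Kd)$ numbers, and an update takes $O(d^2+Kd)$ arithmetic operations. PS-MLogB stores $O(Kd^2\ln^2T)$ numbers on every run (Lemma 2). Exact conjugate gradients solve its linear systems within that space in $\tilde O(K^2d^3)$ operations. Rule A needs the predictions and one scalar root search. Appendix B.3 shows that $O(\ln(T\kappa d(1+S)))$ bits per stored number suffice.

### 3.3 Regret Analysis

Let $\Phi_t=\|\Theta_t-\Theta_*\|_{Z_t}^2$, let $J_t(x)=\mathrm{KL}(q_t(x)\|p(x))+\mathrm{KL}(p(x)\|q_t(x))$, and let $H=S^2+\bar d\ln T$.

**Theorem 2 (Estimation Error and Confidence Region).** *However the actions are chosen:*

*(a) $\mathbb E\sum_tJ_t(x_t)\le\mathcal E$.*

*(b) With probability at least $1-2/T$, we have $\Phi_t\le\beta$ for all $t\le T$.*

*(c) $\mathbb E\sum_t\operatorname{wid}_t(x_t)\le\mathcal V$.*

*For RW-MLogB, $\mathcal E=\mathcal V=C\sqrt\Gamma H$ and $\beta=C\Gamma^{3/2}H$. For PS-MLogB, $\mathcal E=\beta=CH\ln(\kappa T)$ and $\mathcal V=C\kappa H\ln(\kappa T)$.*

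**Theorem 3 (Multinomial Regret).** *For a suitable $\mu$, Rule A has expected regret $O(\sqrt{NT\mathcal E})$ when $|\mathcal A_t|\le N$. Rule B has expected regret $O\big(\sqrt{\bar dT\mathcal E\ln\kappa}+\beta\mathcal V\big)$ for arbitrary finite action sets.*

For $S^2\le Kd$, Rule B gives $\tilde O(\Gamma^{1/4}Kd\sqrt T+\kappa^2d^2)$ with RW-MLogB and $\tilde O(Kd\sqrt T+\kappa K^2d^2)$ with PS-MLogB. Thus PS-MLogB keeps the leading term of OFUL-MLogB while saving a factor of about $K$ in space, whatever the spectrum.

## 4 Lower Bound

An *$M$-bit learner* carries a state in $\{0,1\}^M$ from one round to the next. Within a round it may compute without limit. It knows $t$ and has free access to a read-only random string.

**Theorem 4 (Lower Bound).** *Suppose that $\Gamma\ge C$, $d\ge C\ln^3\kappa$, $T\ge\kappa d^2$ and $S\ge4\sqrt K\ln\kappa$. Let $\rho\in[1,d]$ and $M\le Kd^2/\rho$, and let $L\ge0$ be an integer. For every $M$-bit learner there is an instance satisfying Assumptions 1 and 2, with two actions per round fixed in advance, on which*

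$$\mathbb E\,\mathrm{Regret}(T)\ge C^{-1}(L+1)^{-CL}\min\{\Gamma^{1/4},\rho^{L/2}\}\sqrt{KdT}.$$

*For $L=0$ this holds with no restriction on memory.*

The instance has $K$ regions. In region $j$, only outcomes $0$ and $j$ are likely, and the better action is given by the sign of a linear label. Each of $L$ levels turns the labels into $s$ times as many random combinations. It hides the combinations behind one Gaussian mask per region, and the learner cannot store all $K$ masks.

The learner therefore has to estimate about $Kds^L$ labels separately. The rare outcomes leak information about the other regions, but this leak is harmless until $s^L\approx\sqrt\Gamma$. Appendix C gives the proof.

**Proof of Theorem 1.** The upper bounds follow from Theorem 3 with $N=2$ and Appendix B.3. The lower bound in (i) is the case $L=0$. For (ii), take $L=\lceil\ln\Gamma/(2\ln\rho)\rceil$, so that the minimum in Theorem 4 is $\Gamma^{1/4}$. If $L=O(1)$, the remaining factor is a constant. If $L\ge2$, then $L\le\ln\Gamma/\ln\rho\le2\ln\kappa$, so $(L+1)^{CL}\le\Gamma^{O(\ln\ln\kappa/\ln\rho)}$. ∎

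**Remark (Definition of $\kappa$).** Earlier papers require the curvature bound on a whole known parameter set. This implies Assumption 2, so our upper bounds apply in their setting. Our hard instances also satisfy the bound on a known convex set, although that set is not the Frobenius ball.

Theorem 4 has a consequence for the ball as well. When $K\le d^{O(1)}$, no learner with $Kd^{2-\delta}$ bits can guarantee regret $\mathrm{poly}(K,d,S,\ln T)(\sqrt T+e^{cS})$ for a constant $c$. To see this, take $\kappa=d^a$, $S=4\sqrt K\ln\kappa$ and $T=\lceil\kappa d^2e^{2cS}\rceil$. The guarantee would be $d^{O(1)}\sqrt T$ with an exponent independent of $a$, which contradicts Theorem 4 for a large constant $a$.

## 5 Conclusion

Independence of $\kappa$ in MLogB costs about $Kd^2$ bits. Between $\tilde O(d^2+Kd)$ bits and that threshold, the optimal penalty is $(\kappa/K)^{1/4}$, and one Gram matrix attains it.

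Our matching bounds concern two time-varying actions and rows of $W_*$ whose norms may be logarithmic in $\kappa$. For large action sets, the exponent of $\kappa$ is the same, but we have not determined the optimal powers of $K$ and $d$ below the threshold. It also remains open whether PS-MLogB can be made as fast as RW-MLogB.

## Appendix A. Properties of Algorithms 1 and 2

Let $\mathbb E_t$ condition on the history and on $x_t$, and let $D_t=\Theta_t-\Theta_*$. For an action $x$, write $p=p(x)$, $q=q_t(x)$, $J=J_t(x)$ and $h_k=\ln(q_k/p_k)\le\ln\kappa$. Unless stated otherwise, $x=x_t$. We have

$$\langle q,h\rangle=\mathrm{KL}(q\|p),\qquad\langle p,h\rangle=-\mathrm{KL}(p\|q),\qquad\langle q-p,h\rangle=J.$$

In both algorithms $g_t\perp\mathbf 1$, and $Z_t$ preserves the subspace $\mathbf 1^\perp\otimes\mathbb R^d$. Hence $D_t$ stays in that subspace, and $D_tx$ is the orthogonal projection of $h$ onto $\mathbf 1^\perp$. Expanding (2) gives

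$$\Phi_{t+1}-\Phi_t=\|D_t\|^2_{Z_{t+1}-Z_t}-2\langle g_t,h\rangle+\|g_t\otimes x_t\|^2_{Z_{t+1}^{-1}}.\tag{4}$$

For every real $z$ we have $e^{-z}-1+z\ge z^2/(2+\max\{z,0\})$. Since $\mathrm{KL}(q\|p)=\sum_kq_k(e^{-h_k}-1+h_k)$, it follows that

$$\operatorname{Var}_q(h)\le(2+\ln\kappa)\,\mathrm{KL}(q\|p).\tag{5}$$

**Lemma 1.** *In Algorithm 1, let $P=\langle\mathbb E_ta,h\rangle$. Then*

$$P\ge\gamma\|h\|^2,\qquad\mathbb E_t\langle g_t,h\rangle\ge P+J,$$
$$\|g_t\|^2\le162\Gamma+12P,\qquad\mathbb E_t\|g_t\|^2\le183+36\sqrt\Gamma P.$$

*Proof.* Put $\tilde h_k=\ln(\tilde q_k/p_k)=h_k+u_k$. Then

$$\mathbb E_ta_k=\omega_k(\tilde q_k-p_k)-\gamma u_k=2\sqrt{\tfrac{p_k}{K+1}}\,\sinh(\tilde h_k/2)-\gamma u_k .$$

If $u_k>0$, then $\tilde q_k=1/\kappa\le p_k$, so $\tilde h_k\le0$. The two terms therefore never have opposite signs, and $|h_k|=|\tilde h_k|+u_k$. Since $p_k\ge1/\kappa$, we get $h_k\mathbb E_ta_k\ge\gamma h_k^2$ for every $k$. This is the first claim.

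By Cauchy–Schwarz, $\sum_k\omega_k\tilde q_k\le(\sum_k\tilde q_k)^{1/2}\le\sqrt2$, so $\mathbf 1^\top a\le\sqrt2$. As $0\le\langle q,h\rangle\le J$, we obtain $\mathbb E_t\langle g_t,h\rangle\ge P-\sqrt2J+3J$. This gives the second claim.

Next,
$$\|g_t\|\le2\|a\|_1+3\sqrt2\le5\sqrt2+2\omega_{y_t}+2\gamma\|u\|_1 .$$
Because $u_k\le|h_k|$ and $(K+1)\gamma\le1$, we have $\gamma^2\|u\|_1^2\le\gamma\|h\|^2\le P$. Thus $\|g_t\|^2\le150+12\omega_{y_t}^2+12P$. The third claim follows from $\omega_k^2\le\Gamma$.

Finally, consider $\mathbb E_t\omega_{y_t}^2=\sum_kp_k\omega_k^2$. Indices with $p_k\le e\tilde q_k$ contribute at most $e$ in total. For the others, $|h_k|\ge1$ and $|\mathbb E_ta_k|\ge\omega_kp_k/2$, so they contribute at most $2\sqrt\Gamma P$. This gives the last claim. ∎

**Lemma 2.** *Algorithm 2 stores at most $4\lambda\bar d\ln T$ tuples. With $\bar\ell_t=\mathbb E_t\ell_t$, we have $\mathbb E\sum_t\bar\ell_t\le5\bar d\ln T$. With probability at least $1-1/T$, we also have $\sum_t\bar\ell_t\le9\bar d\ln T$.*

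*Proof.* Whenever $\psi_t>0$,
$$1/\lambda\le\ell_t/\psi_t\le2/\lambda.\tag{6}$$
Each stored tuple therefore multiplies $\det Z_t$ by at least $1+1/\lambda\ge e^{1/(2\lambda)}$. On the other hand, $Z_{T+1}\preceq(\lambda+T^2)I$, so $\ln\det(Z_{T+1}/\lambda)\le2\bar d\ln T$. This bounds $\sum_t\chi_t$.

The expectation bound follows from $\lambda\bar\ell_t\le\mathbb E_t\chi_t+1/T$. Also $\mathbb E_te^{-\chi_t}\le e^{-\mathbb E_t\chi_t/2}$. By Markov's inequality, $\sum_t\mathbb E_t\chi_t\le2\sum_t\chi_t+2\ln T$ with probability at least $1-1/T$, which gives the last claim. ∎

## Appendix B. Theorems in Section 3

We use two standard facts. The Donsker–Varadhan (DV) inequality states that $\mathbb E_{P}f\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $T$ with probability at most $1/T$.

### B.1 Proof of Theorem 2

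**RW-MLogB.** Here let $\ell_t=x_t^\top V_{t+1}^{-1}x_t\le1/\lambda$. Since $\gamma\ell_t\le\ln(\det V_{t+1}/\det V_t)$,

$$\sum_t\ell_t\le\gamma^{-1}d\ln(1+T)\le2\sqrt\Gamma\,\bar d\ln T.$$

Part (c) follows, because $V_{t+1}\preceq2V_t$ gives $\operatorname{wid}_t(x_t)\le4\ell_t$.

The first term of (4) equals $\gamma\|D_tx_t\|^2\le P$, and the last equals $\ell_t\|g_t\|^2$. By Lemma 1 and the choice of $\lambda$,

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le P-2(P+J)+183\ell_t+P/2\le-2J+183\ell_t.$$

Summing and using $\Phi_1\le\lambda S^2$ proves (a).

For (b), let $\xi_t=-2\langle g_t-\mathbb E_tg_t,h\rangle$. Lemma 1 also gives

$$\Phi_{t+1}-\Phi_t\le\xi_t-P/2+162\Gamma\ell_t.\tag{7}$$

The vector $g_t$ depends on $y_t$ only through the summand $(\omega_{y_t}+3)(q-e_{y_t})$. So $\xi_t$ lies in an interval of length $16\sqrt{2\Gamma}\|h\|$. For $\theta=\gamma/(128\Gamma)$, Hoeffding's lemma gives

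$$\mathbb E_te^{\theta\xi_t}\le e^{64\theta^2\Gamma\|h\|^2}\le e^{\theta P/2}.$$

By Ville's inequality, with probability at least $1-1/T$, every $\Phi_t$ is at most $\lambda S^2+162\Gamma\sum_t\ell_t+\theta^{-1}\ln T\le C\Gamma^{3/2}H$.

**PS-MLogB.** Let $Q_t=\|D_t\|^2_{Z_{t+1}-Z_t}$ and $f_k=\|(q-e_k)\otimes x_t\|^2_{Z_t^{-1}}\le1$. Since $Z_{t+1}\succeq Z_t$, (4) gives

$$\Phi_{t+1}-\Phi_t\le Q_t-2\mathrm{KL}(q\|p)+2h_{y_t}+f_{y_t}.\tag{8}$$

By (1), (5) and (6),

$$\mathbb E_tQ_t\le\eta\operatorname{Var}_q(h)\le\mathrm{KL}(q\|p),\qquad Q_t\le2\Phi_t/\lambda,\qquad\sum_kq_kf_k=\bar\ell_t/\eta.$$

The DV inequality then gives $\sum_kp_kf_k\le\mathrm{KL}(p\|q)+2\bar\ell_t/\eta$. Taking expectations in (8),

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-J+2\bar\ell_t/\eta .$$

With Lemma 2 this proves (a). Part (c) follows from

$$\operatorname{wid}_t(x_t)\le4\max_kf_k\le4\kappa\sum_kp_kf_k\le4\kappa(J+2\bar\ell_t/\eta).$$

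For (b), choose $C$ so that $\beta\ge2(\lambda S^2+18\eta^{-1}\bar d\ln T)$, and put $\theta=\lambda/(2\beta)\le1/2$. While $\Phi_t\le\beta$ we have $\theta Q_t\le1$, and so $\mathbb E_te^{\theta Q_t}\le e^{2\theta\mathrm{KL}(q\|p)}$. By Jensen's inequality,

$$\mathbb E_te^{\theta(2h_{y_t}+f_{y_t})}\le\Big(\sum_kq_ke^{f_k/2}\Big)^{2\theta}\le e^{2\theta\bar\ell_t/\eta}.$$

The variables $Q_t$ and $y_t$ are conditionally independent. By (8), the process $\exp\big(\theta(\Phi_t-\Phi_1-2\eta^{-1}\sum_{t'<t}\bar\ell_{t'})\big)$, stopped when $\Phi_t$ first exceeds $\beta$, is therefore a supermartingale. By Ville's inequality and Lemma 2, with probability at least $1-2/T$ we have, up to and including the stopping time,

$$\Phi_t\le\lambda S^2+18\eta^{-1}\bar d\ln T+\theta^{-1}\ln T\le3\beta/4.$$

On this event the process never stops. ∎

### B.2 Proof of Theorem 3

Let $\pi$ maximize (3), let $\Sigma=\mathbb E_\pi\phi\phi^\top$, and suppose the features span at most $n$ dimensions. Differentiating (3) toward the point mass at an optimal action $x_*$ gives

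$$U(x_*)-\mathbb E_\pi U\le\big(n-\|\phi(x_*)\|^2_{\Sigma^{-1}}\big)/\mu.$$

For any vector $v$, we have $\langle\phi(x_*),v\rangle\le\|\phi(x_*)\|^2_{\Sigma^{-1}}/\mu+\mu\|v\|_\Sigma^2/4$ and $|\mathbb E_\pi\langle\phi,v\rangle|\le1/\mu+\mu\|v\|^2_\Sigma/4$. Hence

$$U(x_*)+\langle\phi(x_*),v\rangle-\mathbb E_\pi[U+\langle\phi,v\rangle]\le\frac{n+1}\mu+\frac\mu2\,\mathbb E_\pi\langle\phi,v\rangle^2.\tag{9}$$

For Rule A, take $v_x=f_*(x)-\hat f_t(x)$. The left side of (9) is then the regret of the round, and $v_x^2\le J_t(x)$ by Pinsker's inequality. The expected regret is at most $(N+1)T/\mu+\mu\mathcal E/2$.

For Rule B, take $v=-D_t$. The second derivative of $z\mapsto r^\top\operatorname{softmax}(z)$ in a direction $h$ is the mixed central moment $\mathbb E[(r-\mathbb Er)(h-\mathbb Eh)^2]$ under $\operatorname{softmax}(z)$. Its absolute value is at most $\max_{i,j}(h_i-h_j)^2\le\Phi_t\operatorname{wid}_t(x)$. So, when $\Phi_t\le\beta$, Taylor's theorem gives

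$$0\le U(x)+\langle\phi(x),v\rangle-f_*(x)\le2\beta\operatorname{wid}_t(x)\qquad\text{for all }x\in\mathcal A_t.$$

By (5), $\langle\phi(x),v\rangle^2=\operatorname{Cov}_q(r,h)^2\le(2+\ln\kappa)J_t(x)$. By (9) and Theorem 2, the expected regret is at most

$$(\bar d+1)T/\mu+\mu(2+\ln\kappa)\mathcal E/2+2\beta\mathcal V+2 .$$

Optimizing $\mu$ proves both claims. ∎

### B.3 Finite Precision

Let $B=T\kappa d(1+S)$, and use a grid of mesh $B^{-C}$.

First round the coordinates of every offered action toward zero. Each outcome probability changes by a factor in $[1-T^{-3},1+T^{-3}]$. The run can thus be coupled with a run on the rounded instance, at a cost of $O(1)$ in expected regret. That instance has probabilities at least $1/(2\kappa)$, so we run the algorithms with $2\kappa$. The matrix $\sum_tx_tx_t^\top$ and the tuples of Algorithm 2 can now be stored exactly.

Next round rows $1,\dots,K$ of each $\Theta_{t+1}$, and let row $0$ be minus their sum. In Algorithm 2 each step has norm at most $1$. In Algorithm 1, (7) is at most
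$$16\sqrt{2\Gamma}\|h\|-\gamma\|h\|^2/2+162\Gamma\le C\kappa^2 .$$
By induction, $\|\Theta_t\|_F$, $\Phi_t$ and $\|Z_t\|_2$ are bounded by a fixed power of $B$ on every run. Rounding to a fine enough mesh therefore adds at most $1/T$ to $\Phi_{t+1}$, which changes only the constants in Theorem 2. Each stored number takes $O(\ln B)$ bits.

## Appendix C. Theorem in Section 4

Notation introduced in this appendix is local to it.

### C.1 Preliminary

For a random vector $Y$ and side information $F$, define the *deficiency*

$$\operatorname{def}(Y\mid F)=\mathbb E\,\mathrm{KL}\big(P_{Y\mid F}\,\|\,\mathcal N(0,I)\big)\ge0.$$

The chain rule for relative entropy gives

$$\begin{aligned}\operatorname{def}(Y,Y'\mid F)&=\operatorname{def}(Y\mid F)+\operatorname{def}(Y'\mid Y,F),\\ \operatorname{def}(Y\mid F,F')&=\operatorname{def}(Y\mid F)+I(Y;F'\mid F).\end{aligned}\tag{10}$$

In particular, more side information cannot decrease the deficiency. For standard Gaussian $Y$, it equals $I(Y;F)$.

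The next lemma shows that random mixing lengthens a vector while almost preserving its deficiency per coordinate. It is proved in Appendix C.3.

**Lemma 3 (Mixing).** *Let $m,k,n$ be positive integers, with $k$ even and $b=2m/k\le1/2$. Let $c=(c_1,\dots,c_K)$, where $c_j\in\mathbb R^k$ and $\mathbb E\|c_j\|^2=k$. Let $G=(G_1,\dots,G_K)$ consist of independent standard Gaussian $k\times n$ matrices, independent of $c$. Put $Y=(G_j^\top c_j/\sqrt k)_{j\le K}$. For any $F$, define*

$$\alpha=\frac{\operatorname{def}(c\mid G,F)}{Kk},\qquad\iota=\frac{I(G;F)}{Kmn}+\frac{\alpha k}n.$$

*Then*

$$\frac{\operatorname{def}(Y\mid F)}{Kn}\le\frac{\alpha+\sqrt b}{1-b}+\iota+\sqrt\iota.$$

### C.2 Proof of Theorem 4

We construct a random instance whose law does not depend on the learner. By averaging, we may fix the learner's random string and assume that it is deterministic.

**Step 1: parameters.** Let $b=10^{-6}(L+1)^{-2}$. For $L=0$, put $s=1$ and $n=\lfloor d/2\rfloor$.

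For $L\ge1$, let $\rho'=\min\{\rho,\Gamma^{1/(2L)}\}$. If $\rho'<b^{-4}$, then $\rho'^{L/2}\le(L+1)^{CL}$, and the claim follows from the case $L=0$. Otherwise put

$$s=\lfloor b^3\rho'\rfloor\ge1/b,\qquad m=\Big\lfloor\frac{bd}{4s(L+1)}\Big\rfloor\ge1,\qquad k=2m/b,\qquad n=sk.$$

Let $\nu_\ell=(s/b^3)^\ell$ and $\nu=\nu_L$. In both cases,

$$\frac d{4(L+1)}\le n\le\frac d{2(L+1)},\qquad n\ge1/b,\qquad13K\nu s^L\le b\kappa.\tag{11}$$

For $L=0$ these follow from the hypotheses on $d$ and $\Gamma$. For $L\ge1$, the last one follows from $\nu s^L\le b^{3L}\Gamma$, and we also have

$$bKmn/2=b^2Kn^2/(4s)\ge2Kd^2/\rho\ge M+K.\tag{12}$$

Finally, let $N_0=Kns^L$, $R=\lfloor T/N_0\rfloor$ and $\epsilon=1/(10\sqrt R)$. By (11) and $T\ge\kappa d^2$, we have $R\ge300\nu n$.

**Step 2: a tree of labeled examples.** The following construction is done independently for each class $j\in\{1,\dots,K\}$. We suppress the index $j$.

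Take a complete $s$-ary tree of depth $L$. A node $v$ at depth $\ell$ receives a matrix $X_v\in\mathbb R^{(\ell+1)n\times n}$ and labels $Y_v\in\mathbb R^n$. The root has $X=I_n$ and $Y=w^0\sim\mathcal N(0,I_n)$.

For each depth $\ell\ge1$, draw one standard Gaussian *mask* $A_\ell\in\mathbb R^{\ell n\times n}$, shared by all nodes at that depth. Put $\tau_\ell^2=\nu_{\ell-1}/(bm)$.

Let $v$ be the $i$-th child of $u$, at depth $\ell$. Let $U_v$ be the $i$-th group of $k$ columns of $X_u$, and let $c_v$ be the corresponding entries of $Y_u$. Draw a fresh standard Gaussian *mixing matrix* $G_v\in\mathbb R^{k\times n}$, and set

$$X_v=\begin{pmatrix}U_vG_v/\sqrt k+\tau_\ell A_\ell\\ \tau_\ell\sqrt{Ln}\,I_n\end{pmatrix},\qquad Y_v=\frac{G_v^\top c_v}{\sqrt k},\qquad w^\ell=\begin{pmatrix}w^{\ell-1}\\-A_\ell^\top w^{\ell-1}/\sqrt{Ln}\end{pmatrix}.$$

Induction on $\ell$ gives four facts.

- $Y_v=X_v^\top w^\ell$, because the two terms containing $A_\ell$ cancel.
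- Every label has second moment $1$.
- Every column of $X_v$ has expected squared norm at most $\nu_{\ell-1}+2Ln\tau_\ell^2=\nu_{\ell-1}(1+4Ls/b^2)\le\nu_\ell$.
- $\mathbb E\|w^L\|^2\le en$, since each level multiplies this expectation by $1+1/L$. The matrix $\mathbb E[w^L(w^L)^\top]$ is block diagonal and is at most $eI$.

Write $w_j$ for the vector $w^L$ of class $j$. An *example* of class $j$ is a column $\xi$ of one of its leaf matrices, and has label $\zeta=\langle w_j,\xi\rangle$. There are $N_0$ examples in all. By independence of the classes,

$$\mathbb E\langle w_i,\xi\rangle^2\le e\nu\qquad(i\ne j).\tag{13}$$

From now on, $X_v,Y_v,U_v,c_v,G_v$ denote the tuples over all $K$ classes, and $\Xi$ denotes all the Gaussian variables.

**Step 3: the bandit instance.** Let $\Lambda=\ln(\kappa/120)$. Fix unit vectors $\varphi_1,\dots,\varphi_K\in\mathbb R^{\lfloor d/2\rfloor-1}$ with $|\langle\varphi_i,\varphi_j\rangle|\le1/\Lambda$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality, a union bound and $d\ge C\ln^3\kappa$.

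Truncate the examples and parameters:
$$\bar\xi=\xi\,\mathbb I\{\|\xi\|^2\le100\nu\},\qquad\bar w_i=w_i\,\mathbb I\{\|w_i\|^2\le300n\}.$$
We call the $K$ indicators in the second definition the *flags*. Row $i$ of $W_*$, and the two actions for an example $\xi$ of class $j$, are

$$2\big(-\Lambda,\ \Lambda\varphi_i,\ 10\epsilon\sqrt\nu\,\bar w_i\big)\qquad\text{and}\qquad x^\pm=\tfrac12\big(1,\ \varphi_j,\ \pm\bar\xi/(10\sqrt\nu)\big),$$

padded with zeros to dimension $d$. The rewards are $r_0=0$ and $r_1=\dots=r_K=1$.

Visit the leaves from left to right. At each leaf, take its $Kn$ examples in a fixed order, and offer each pair $(x^+,x^-)$ for $R$ consecutive rounds. Repeat the last pair in any remaining rounds.

In both displayed vectors, the last block inside the parentheses has norm at most $1$. So $\|x^\pm\|\le1$ and $\|W_*\|_F\le4\sqrt K\ln\kappa$. The logits are

$$z_i=\Lambda(\langle\varphi_i,\varphi_j\rangle-1)\pm\epsilon\langle\bar w_i,\bar\xi\rangle.$$

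We call the last term the *perturbation* of $z_i$. For any perturbations in $[-1,1]$,

$$e^{z_j}\in[1/e,e],\qquad e^{z_i}\in[16/\kappa,900/\kappa]\ \ (i\ne j),\qquad1+\sum_{i\ge1}e^{z_i}\le4.\tag{14}$$

Thus $p_0\ge1/4$ and $p_i\ge4/\kappa$. By Cauchy–Schwarz, $\nabla\sigma\succeq p_0\operatorname{diag}(p_1,\dots,p_K)\succeq I/\kappa$. Every realization therefore satisfies Assumptions 1 and 2.

**Step 4: information in the outcomes.** Consider a run of $q$ consecutive examples, and let $\Pi$ be the outcomes observed during it. Let $F$ be a function of $\Xi$ and the earlier outcomes. Suppose that $F$ determines the flags, the examples of the run, and the learner's state at its start. We claim that

$$I(\Xi;\Pi\mid F)\le qb/s^L\qquad\text{if $F$ also determines the labels of the run},\tag{15}$$

$$I(\Xi;\Pi\mid F)\le b+1/200\qquad\text{if }q=1.\tag{16}$$

For (15), compare the true process with one in which the perturbations of the logits $i\ne j$ are deleted. The law of $\Pi$ in that process is determined by $F$. So the mutual information is at most the expected relative entropy between the two processes, which is a sum over rounds.

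The relative entropy between $\sigma(z)$ and $\sigma(z')$ is a Bregman divergence of the log-partition function. It is therefore at most $\frac12\sup_{\tilde z}\sum_i[\sigma(\tilde z)]_i(z_i-z_i')^2$, where $\tilde z$ ranges over the segment from $z$ to $z'$. By (14), (13) and (11), each round contributes in expectation at most

$$450\,eK\nu\epsilon^2/\kappa\le13K\nu/(R\kappa)\le b/(Rs^L).$$

This proves (15). For (16), delete the perturbation of $z_j$ as well. This adds at most $R\epsilon^2\mathbb E\zeta^2/2=1/200$.

**Step 5: the labels remain nearly Gaussian.** For a node $u$ at depth $\ell$, let $F_u$ consist of:

- the learner's state just before the first example below $u$;
- the flags;
- $X_u$;
- all masks and mixing matrices at depths greater than $\ell$.

Then $F_u$ determines every example below $u$. Let $\alpha_\ell$ be the average of $\operatorname{def}(Y_u\mid F_u)/(Kn)$ over the nodes at depth $\ell$. At the root, the labels are independent of all of $F_u$ except the $K$ flags. Hence $\alpha_0\le1/n\le b$.

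Split $Y_u$ into pieces $c^{(1)},c^{(2)},\dots$, and split the examples below $u$ into corresponding runs, with outcomes $\Pi_1,\Pi_2,\dots$. For an internal node, the pieces are the vectors $c_v$ of its children. For a leaf, they are the individual labels.

Put $F^{(i)}=(F_u,c^{(<i)},\Pi_{<i})$. This determines the learner's state at the start of run $i$. Together with $c^{(i)}$, it determines the labels of that run. By (10),

$$\operatorname{def}(c^{(\ge i)}\mid F^{(i)})=\operatorname{def}(c^{(i)}\mid F^{(i)})+\operatorname{def}(c^{(>i)}\mid F^{(i+1)})-I(c^{(>i)};\Pi_i\mid F^{(i)},c^{(i)}).$$

Sum over $i$ and apply (15). Since there are at most $Kns^L$ examples below $u$,

$$\sum_i\operatorname{def}(c^{(i)}\mid F^{(i)})\le\operatorname{def}(Y_u\mid F_u)+bKn.\tag{17}$$

Now let $v$ be the $i$-th child of $u$. The pair $(G_v,F_v)$ is a function of $F^{(i)}$. By (17) and $n=sk$, the average of $\operatorname{def}(c_v\mid G_v,F_v)/(Kk)$ over depth $\ell+1$ is at most $\alpha_\ell+b$.

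Next we bound $I(G_v;F_v)$. The variables $U_v$, $G_v$ and the masks at depth $\ell+1$ are independent. Comparing the upper block of $X_v$ with its mask term alone gives

$$I(G_v;X_v)\le I(G_v;X_v\mid U_v)\le\frac{Kn\nu_\ell}{2\tau_{\ell+1}^2}=\frac{bKmn}2.$$

The deeper Gaussian variables are independent of $(G_v,X_v)$, and the state and flags have at most $M+K$ bits. By (12), $I(G_v;F_v)\le bKmn$. This is the only use of the memory bound.

Apply Lemma 3 at every node of depth $\ell+1$, and average using concavity of the square root. As long as $\alpha_\ell\le1/2$, the average of $\iota$ is at most $b+1/s\le2b$. Therefore

$$\alpha_{\ell+1}\le\frac{\alpha_\ell+b+\sqrt b}{1-b}+2b+\sqrt{2b}\le\alpha_\ell+3\sqrt b.$$

By induction, $\alpha_L\le3(L+1)\sqrt b=0.003$.

**Step 6: regret.** Apply (17) at the leaves, and then (16). Averaged over all examples,

$$\operatorname{def}(\zeta\mid F^{(i)},\Pi_i)\le\alpha_L+2b+1/200\le0.01,$$

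where $\zeta$ is the label of the $i$-th example of its leaf. Every sign $a_t\in\{\pm1\}$ chosen for that example is a function of $(F^{(i)},\Pi_i)$. Let $t$ be uniform among the first $RN_0$ rounds. By Pinsker's and Jensen's inequalities,

$$\Pr[a_t\zeta\le-1/2]\ge\Pr[\mathcal N(0,1)\le-1/2]-\sqrt{0.005}\ge0.23.$$

By Markov's inequality, Step 2 and (11), each of the following events has probability at most $0.01$:

$$\bar\xi\ne\xi,\qquad\bar w_j\ne w_j,\qquad\frac{1800}\kappa\sum_{i\ne j}|\langle w_i,\xi\rangle|>\frac12.$$

With probability at least $1/5$, none of them occurs and $a_t\zeta\le-1/2$. In that case, by (14), switching to the other action increases the normalizer $1+\sum_{i\ge1}e^{z_i}$ by at least $2\sinh(\epsilon/2)-\epsilon/2\ge\epsilon/2$. The mean reward is one minus the reciprocal of the normalizer, and the normalizer is at most $4$. So the round has regret at least $\epsilon/32$. Hence

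$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{RN_0\epsilon}{160}\ge\frac{\sqrt{N_0T/2}}{1600}.$$

For $L=0$ we have $N_0\ge Kd/4$. For $L\ge1$,

$$N_0\ge\frac{Kd}{4(L+1)}\Big(\frac{b^3}2\Big)^L\min\{\rho^L,\sqrt\Gamma\}.$$

This gives the claimed bound on average over $\Xi$, and therefore for some fixed instance. ∎

### C.3 Proof of Lemma 3

We may assume that $\alpha$ and $\iota$ are finite. Given $(G,F)$, draw $m$ independent copies $c^1,\dots,c^m$ from the conditional law of $c$, and write $\mathbf c$ for their tuple. Let $Y^i=(G_j^\top c^i_j/\sqrt k)_j$, so that each $(Y^i,F)$ has the law of $(Y,F)$. By (10),

$$I(G;\mathbf c,F)\le I(G;F)+\operatorname{def}(\mathbf c\mid G,F)=I(G;F)+m\alpha Kk=Kmn\,\iota.\tag{18}$$

Let $\delta_{ij}$ be the distance from $c_j^i$ to the span of $c_j^1,\dots,c_j^{i-1}$. Finite deficiency implies a conditional density, so $\delta_{ij}>0$ almost surely. Let $O_j\in\mathbb R^{k\times m}$ be the Gram–Schmidt orthonormalization of $c_j^1,\dots,c_j^m$.

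For fixed $\mathbf c$, let $Q_{\mathbf c}$ be the law of $(Y^1,\dots,Y^m)$ when $G$ is standard Gaussian. It is a Gaussian law. Its log-density with respect to $\mathcal N(0,I)$, evaluated at $(Y^1,\dots,Y^m)$, is

$$\frac12\sum_i\|Y^i\|^2-\frac12\sum_j\|G_j^\top O_j\|_F^2-\frac n2\sum_{i,j}\ln\frac{\delta_{ij}^2}k.$$

By data processing and (18), the expected relative entropy of the true conditional law given $(\mathbf c,F)$ with respect to $Q_{\mathbf c}$ is at most $Kmn\iota$. Also $\mathbb E\|Y^i\|^2=Kn$, and (10) gives $m\operatorname{def}(Y\mid F)\le\operatorname{def}(Y^1,\dots,Y^m\mid\mathbf c,F)$. Therefore

$$m\operatorname{def}(Y\mid F)\le Kmn\iota+\underbrace{\frac12\mathbb E\Big[Kmn-\sum_j\|G_j^\top O_j\|_F^2\Big]}_{\text{term a}}+\underbrace{\frac n2\sum_{i,j}\mathbb E\ln\frac k{\delta_{ij}^2}}_{\text{term b}}.\tag{19}$$

**Term a.** If $G$ were independent of $\mathbf c$, the sum of squared norms would be $\chi^2$ with $Kmn$ degrees of freedom. By the DV inequality and (18), for every $\theta>0$,

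$$\theta\cdot(\text{term a})\le Kmn\Big(\iota+\frac{\theta-\ln(1+\theta)}2\Big)\le Kmn\Big(\iota+\frac{\theta^2}4\Big).$$

Optimizing $\theta$ shows that term a is at most $Kmn\sqrt\iota$.

**Term b.** Fix $i$, and let $\theta=k/2-m=(1-b)k/2$, a positive integer. Define

$$f_j=\theta\ln\frac k{\delta_{ij}^2}+\frac{1-b}2\big(\|c_j^i\|^2-k\big).$$

Suppose that $c^i$ is replaced by a standard Gaussian vector independent of $c^1,\dots,c^{i-1}$. Rescaling the Gaussian integral by $\sqrt b$ gives

$$\mathbb Ee^{f_j}=e^{-\theta}b^{-m}\,\mathbb E\big(k/\chi^2_{k-i+1}\big)^\theta=e^{-\theta}b^{-m}\prod_{l=1}^\theta\frac k{k-i+1-2l}.$$

Since $k-i+1\ge2\theta+2$, the product is at most $(k/2)^\theta/\theta!\le e^{k/2}$. Thus $\mathbb Ee^{f_j}\le(e/b)^m$. Under this replacement the $f_j$ are independent given the earlier copies.

Under the true law, $\operatorname{def}(c^i\mid c^1,\dots,c^{i-1})\le\operatorname{def}(c\mid G,F)=\alpha Kk$, and $\mathbb E\|c_j^i\|^2=k$. The negative part of $f_j$ is integrable because $\delta_{ij}\le\|c_j^i\|$. The DV inequality gives

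$$\theta\sum_j\mathbb E\ln\frac k{\delta_{ij}^2}\le\alpha Kk+Km\ln\frac eb\le Kk(\alpha+\sqrt b),$$

where the last step uses $m=bk/2$ and $\ln(e/b)\le2/\sqrt b$. So term b is at most $Kmn(\alpha+\sqrt b)/(1-b)$.

Substituting both bounds into (19) and dividing by $Kmn$ proves the lemma. ∎
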